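# AggreVaTeD by Ambiguity: The Exact Price of Imitating a Clairvoyant Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential prediction, AggreVaTeD (Sun et al., 2017) imitates a cost-to-go oracle computed from the ground truth. When the input does not determine the ground truth, no policy can match this oracle, and the right benchmark is the Bayes risk. We ask how close imitation comes to the Bayes risk, and whether a better oracle would bring it closer. For metric losses and horizon $H$, with unlimited data and capacity, the worst-case ratio is exactly $2H-1$. The ordinary cost-to-go guarantees this ratio, and *no oracle guarantees less*, even if it is tailored to the task and decoded by beam search of any fixed width. With randomization the optimal ratio falls to exactly $2$. Linear growth already occurs in arc-eager dependency parsing. There AggreVaTeD can converge to an attachment score near $0$ while the Bayes score is near $1$, whereas DAgger with the zero-one loss stays within a factor $3$ of the Bayes error.

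## 1 Introduction

Interactive Imitation Learning (IL) methods such as DAgger (Ross et al., 2011), AggreVaTe (Ross & Bagnell, 2014) and AggreVaTeD (Sun et al., 2017) train a policy against an oracle on the policy's own states. In sequential prediction the oracle is *clairvoyant*: it reads the ground truth and reports the smallest loss still attainable after each action. Sun et al. train a parser this way. They argue that doing so optimizes the Unlabeled Attachment Score (UAS) itself, while DAgger only copies actions.

Their theory assumes that the learner sees everything the oracle sees. A sentence with two readings breaks this assumption. Choudhury et al. (2017) showed that the learner then imitates the posterior average of the oracle, which is the QMDP rule of Littman et al. (1995). This rule can be suboptimal. Its known guarantees use adaptive submodularity (Choudhury et al., 2017) or an instance-dependent anticipatory gap (Mercier & Van Hentenryck, 2007). Other failures are known for tree reductions under label noise (Beygelzimer et al., 2009) and for roll-outs by a suboptimal expert (K.-W. Chang et al., 2015).

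Each of these results studies a given training signal. But the oracle is ours to design: one may clip it, rescale it, change its roll-out policy, or use any other function of the ground truth. *Which oracle is best to imitate, and how good is it?* To our knowledge this question has not been studied.

We answer it for metric losses, which include attachment error, Hamming loss and edit distance. The minimax ratio to the Bayes risk is $2H-1$, and the ordinary cost-to-go attains it. The main work is the lower bound, which covers all oracles at once. We also determine the optimal ratio with randomization, and the order of the ratio for the arc-eager parser. A factor of the same shape arises for deterministic median selection in an *unknown* metric with limited distance queries (C.-L. Chang, 2015). Here the metric is known, and the loss comes from committing to actions in sequence. The results support one conclusion:

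> When labels are ambiguous, deterministic imitation can multiply the Bayes risk by a factor linear in the horizon, and no choice of oracle prevents this in general.

## 2 Preliminaries

We condition on one input throughout. A *task* of horizon $H$ consists of a finite metric space $(Y,d)$ of outputs and a finite rooted tree with all leaves at depth $H$. Nodes are states (action histories) and edges are actions. Each leaf carries an output, and each output occurs at some leaf. We write $Y_v$ for the outputs below node $v$, and identify a state-action pair with the node it leads to.

The ground truth $y\in Y$ has a law $P$ and is hidden from the policy. The risk of an output and the Bayes risk are
$$\mu(z)=\mathbb E_{y\sim P}\,d(z,y),\qquad \mu^\circ=\min_{z\in Y}\mu(z).$$
The risk $\mu(\pi)$ of a policy is the expected risk of its output.

An *oracle* is any real function $Q(v;y)$. It may depend on the task but not on $P$, so roll-outs by the learned policy are excluded. Put $\bar Q(v)=\mathbb E_{y\sim P}Q(v;y)$. Three examples are:

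- **Cost-to-go:** $Q^*(v;y)=\min_{z\in Y_v}d(z,y)$, as used by AggreVaTeD.
- **Zero-one:** $Q^{01}(v;y)=\mathbf 1[Q^*(v;y)>Q^*(\mathrm{parent}(v);y)]$. This is DAgger's zero-one loss when every optimal action is accepted.
- **Teacher forcing:** fix one leaf for each output and let $Q^{\rm tf}(v;y)=-\mathbf 1[\text{the leaf of }y\text{ is below }v]$. Then $-\bar Q^{\rm tf}(v)$ is the probability of the prefix $v$.

Ties are broken by a fixed order on nodes. The *greedy policy* $\pi_Q$ moves to the child with the smallest $\bar Q$. *Beam search* of width $B$ starts from $L_0=(\text{root})$. It lets $L_t$ be the sorted list of the $B$ best children of nodes in $L_{t-1}$, or all of them if there are fewer, and outputs the first leaf of $L_H$. The case $B=1$ is $\pi_Q$.

The *ratio* $\kappa_B(Q)$ is the least $\kappa\in[0,\infty]$ such that this output has risk at most $\kappa\mu^\circ$ for every $P$. It is infinite if no finite $\kappa$ works.

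## 3 Imitating a Clairvoyant Oracle

In episode $n$, AggreVaTeD rolls in with its current policy $\pi_n$ and passes a loss to an online learner. The states visited are independent of $y$, so the expected loss is
$$\ell_n(\pi)=\frac1H\sum_{t=1}^H\ \mathbb E_{s\sim d_t^{\pi_n}}\ \mathbb E_{v\sim\pi(\cdot|s)}\,\bar Q(v),$$
where $d_t^{\pi_n}$ is the law of the state before the $t$-th action. Successful training leads to the greedy policy.

**Lemma 3.1.** *Suppose that at each state on the path of $\pi_Q$, the best child beats the others by at least $\gamma>0$. Let $r_N=\sum_{n\le N}(\ell_n(\pi_n)-\ell_n(\pi_Q))$. Then*
$$\Big|\frac1N\sum_{n=1}^N\mu(\pi_n)-\mu(\pi_Q)\Big|\le \frac{H\operatorname{diam}(Y)\,r_N}{\gamma N}.$$

Any no-regret learner over a class containing $\pi_Q$ has $r_N=o(N)$. Thus $\kappa_1(Q)$ measures the error that remains after training has converged. Selection on a validation set could still return an earlier iterate, such as a supervised initialization.

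For the cost-to-go oracle, each step after the first adds at most twice the Bayes risk.

**Theorem 3.2.** *For every task and every $B$, $\ \kappa_B(Q^*)\le 2H-1$.*

Both proofs are in Appendix A.

## 4 The Price of Clairvoyance: IL vs Bayes

### 4.1 The Exact Ratio

Our main result is that oracle design cannot improve Theorem 3.2.

**Theorem 4.1.** *For all $H,B\ge1$ and $\varepsilon>0$, there is a task of horizon $H$ on which every oracle has $\kappa_B(Q)\ge 2H-1-\varepsilon$. Hence*
$$\sup_{\text{tasks of horizon }H}\ \inf_Q\ \kappa_B(Q)=2H-1 .$$

In the hard task, a ground truth marks one action at every state, and an output pays for each unmarked action it takes. Mixing laws that produce the same past decisions preserves those decisions. An adversary can therefore blur the mark at the current state without changing how the decoder got there. Whichever action the decoder takes next is then almost certainly unmarked.

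The decoder pays for this at all $H$ steps. The Bayes predictor pays only once, because every path leaves the blurred region at a single state.

The bound holds even if the last action is chosen with full knowledge of $P$. For $B=1$, ties can be removed unless two siblings have identical oracle functions, so Lemma 3.1 transfers the bound to the training iterates. The proof is in Appendix B.

### 4.2 Small Action Sets

The exact constant uses very large action sets. A different and more standard argument shows that the growth in $H$ does not depend on them.

**Proposition 4.2.** *There is an absolute $c_0>0$ such that, for all $A\ge2$ and $H\ge1$, some task on the complete $A$-ary tree of depth $H$ has*
$$\inf_Q\kappa_1(Q)\ \ge\ c_0\,\frac{H\ln A}{\ln(AH)} .$$

The ratio is therefore $\Theta(H)$ once $A\ge H^{\Omega(1)}$, and at least of order $H/\ln H$ on the binary tree. The proof, in Appendix C, matches moments, as in lower bounds for surrogate losses (Ramaswamy & Agarwal, 2016). It does so on an expander, as in lower bounds for metric embeddings (Naor, 2017). Megow et al. (2026) prove a bound of similar shape for linear sketches in a search problem.

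### 4.3 Randomization

Now let the oracle depend on a random seed whose law does not depend on $P$. The policy is greedy for the drawn oracle, and its risk is averaged over the seed.

**Proposition 4.3.** *For every $H\ge2$, the minimax ratio over randomized oracles is exactly $2$.*

The optimal rule samples an output from $P$, as a perfectly fitted teacher-forced model does. Its guarantee is the familiar argument behind the nearest-neighbor bound of Cover & Hart (1967). Appendix D gives both directions.

## 5 Dependency Parsing

The metrics above are built to defeat all oracles. For the cost-to-go oracle, linear growth already occurs in the transition system and loss used by Sun et al.

We use the arc-eager system as presented by Goldberg & Nivre (2013). The stack starts empty, and the buffer holds words $1,\dots,n$ followed by ROOT. Let $s$ be the top of the stack and $b$ the front of the buffer. The actions are:

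- SHIFT moves $b$ to the stack.
- RIGHT adds the arc $s\to b$ and moves $b$ to the stack.
- POP removes $s$, first adding $b\to s$ if $s$ has no head. This is LEFT-ARC or REDUCE, whichever is legal.

ROOT is never pushed, and RIGHT and POP need a nonempty stack. After $H=2n$ steps the output is a projective tree. The loss $d=n(1-\mathrm{UAS})$ counts the words with a wrong head.

**Theorem 5.1.** *Let $P$ be a law on projective trees in which each word has at most $\Delta$ dependents.*

1. *The cost-to-go oracle satisfies $\mu(\pi_{Q^*})\le(2\Delta+3)\,\mu^\circ$.*
2. *For every even $n\ge4$, some $P$ on two trees has $\Delta=n-1$ and $\mu(\pi_{Q^*})\ge(\Delta/4)\,\mu^\circ>0$.*
3. *For every $n\ge4$, some $P$ on two trees has Bayes UAS at least $1-1/\sqrt n$, while $\pi_{Q^*}$ has expected UAS at most $2/\sqrt n+2/n$.*
4. *The zero-one oracle satisfies $\mu(\pi_{Q^{01}})\le3\mu^\circ$, whatever $n$ and $\Delta$ are.*

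*The examples in parts 2 and 3 have no ties along the greedy path.*

In the examples, a long list of words usually attaches to word 1 and occasionally to word 2. Popping word 2 gives up the whole rare reading. Attaching one more word to it appears to cost only one error, because the oracle assumes that the true reading will be known from the next step on. The parser therefore keeps postponing the decision.

With 22 words and a rare reading of probability $2/23$, the Bayes UAS is 92% and AggreVaTeD converges to 55%. The zero-one oracle gives the Bayes parse on this example. The proof is in Appendix E.

## 6 Conclusion

For metric losses the clairvoyant cost-to-go is a minimax-optimal deterministic oracle, and its ratio to the Bayes risk is $2H-1$. Neither a different oracle nor a beam of fixed width improves the worst case, while sampling reduces it to $2$. On particular tasks the choice of oracle matters a great deal. In arc-eager parsing, discarding the magnitudes of the costs replaces a linear ratio by a constant.

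We leave two questions open: the logarithmic gap for a constant number of actions, and the best oracle for Hamming loss on an arbitrary set of feasible strings.

# Appendix: Proofs

## A Proofs of Lemma 3.1 and Theorem 3.2

*Proof of Lemma 3.1.* Along a trajectory of $\pi_n$, add up the amounts by which $\bar Q$ of the chosen child exceeds $\bar Q$ of the best child. The expectation of this sum is $H(\ell_n(\pi_n)-\ell_n(\pi_Q))$. Every term is nonnegative, and the first departure from the greedy path contributes at least $\gamma$. The departure probabilities of $\pi_1,\dots,\pi_N$ therefore sum to at most $Hr_N/\gamma$. A departure changes the risk by at most $\operatorname{diam}(Y)$. ∎

*Proof of Theorem 3.2.* Let $z^\circ$ be a Bayes output and put $f_t=\min_{v\in L_t}\bar Q^*(v)$. Some child of the root has $z^\circ$ below it, so $f_1\le\mu^\circ$.

For $t<H$, let $v\in L_t$ attain $f_t$, and let $z$ be the point of $Y_v$ nearest to $z^\circ$. For every $y$,
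$$d(z^\circ,z)\le d(z^\circ,y)+Q^*(v;y).$$
Taking expectations gives $d(z^\circ,z)\le\mu^\circ+f_t$, and hence $\mu(z)\le f_t+2\mu^\circ$. Some child of $v$ has $z$ below it, so $f_{t+1}\le\mu(z)\le f_t+2\mu^\circ$. The risk of the output is $f_H\le(2H-1)\mu^\circ$. ∎

## B Proof of Theorem 4.1

We use only one property of oracles, familiar from elicitation (Lambert & Shoham, 2009).

**Lemma B.1.** *For any $Q$ and any lists $L_1,\dots,L_t$, the set of laws $P$ on which beam search begins with these lists is convex.*

*Proof.* The set is defined by strict and weak inequalities between values $\bar Q(v)$, and these are linear in $P$. ∎

The theorem is trivial for $H=1$, so let $H\ge2$.

**The task.** Fix $\eta\in(0,1/H)$. Put $\delta_0=1$ and, for $t=1,\dots,H$,
$$A_t=\Big\lceil\frac{2B}{\eta\,\delta_{t-1}}\Big\rceil,\qquad \delta_t=\frac{\delta_{t-1}}{2(BA_t)^B}.$$
Note that $A_t>B$. Let $T$ be the tree of depth $H$ whose nodes at depth $t-1$ have $A_t$ children, and let $Z$ be its set of leaves. Define
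$$Y=\big\{(z,x):\ z\in Z,\ x\in\{0,\dots,2H-1\}^Z,\ x_z=0\big\},$$
$$d\big((z,x),(z',x')\big)=\max\big\{\mathbf 1[z\ne z'],\ \|x-x'\|_\infty\big\}.$$
This is a metric of diameter $2H-1$. The task's tree is $T$ with each leaf $z$ replaced by the sibling leaves $(z,x)\in Y$. So the last action chooses both the last edge of $T$ and the vector $x$. The task does not depend on the oracle.

**The ground truths.** A *marking* $\omega$ selects one outgoing edge at every internal node of $T$. A marked edge costs $0$. An unmarked edge costs $1$ if it leaves the root and $2$ otherwise. Let $F_\omega(z)$ be the total cost of the path to $z$, and let $z_\omega$ be the leaf reached by following the marks. Then
$$y_\omega=(z_\omega,F_\omega)\in Y.$$
A law on markings induces a law on ground truths, and we use the same symbol for both.

**The adversary.** Fix an oracle $Q$. We construct lists $L_0=(\text{root}),L_1,\dots,L_{H-1}$ in order. Let $U_t$ be the set of nodes in $L_0,\dots,L_{t-1}$. Let $\Omega_t$ be the set of partial markings defined on exactly the internal nodes outside $U_t$. Density always refers to the uniform measure.

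*Claim.* For $t=0,\dots,H-1$ there is a set $\mathcal F_t\subseteq\Omega_t$ of density at least $\delta_t$ with the following property. Each $\sigma\in\mathcal F_t$ has a law $P_\sigma$, on markings that extend $\sigma$, such that:

- (i) beam search under $P_\sigma$ begins with $L_1,\dots,L_t$;
- (ii) with probability at least $1-t\eta$, no edge entering a node of $L_1,\dots,L_t$ is marked.

For $t=0$, take all markings and their point masses.

Suppose the claim holds for some $t\le H-1$. Write elements of $\Omega_t$ as $(\xi,\tau)$, where $\xi$ marks the nodes of $L_t$ and $\tau\in\Omega_{t+1}$. Call $\tau$ *heavy* if its fiber $\{\xi:(\xi,\tau)\in\mathcal F_t\}$ has density at least $\delta_t/2$. The other $\tau$ contribute at most $\delta_t/2$ to the density of $\mathcal F_t$. Hence heavy elements have density at least $\delta_t/2$ in $\Omega_{t+1}$.

For heavy $\tau$, let $P_\tau$ be the uniform mixture of $P_{(\xi,\tau)}$ over the fiber. It satisfies (i) for $t$ by Lemma B.1, and (ii) for $t$ by averaging. A given edge leaving $L_t$ is marked by a fraction $1/A_{t+1}$ of all $\xi$. Therefore
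$$P_\tau(e\text{ is marked})\le\frac{2}{\delta_tA_{t+1}}\le\frac\eta B\qquad\text{for every edge }e\text{ of }T\text{ leaving }L_t. \tag{1}$$

If $t<H-1$, run the next step of beam search under each $P_\tau$. There are at most $(BA_{t+1})^B$ possible lists. Let $L_{t+1}$ be the most frequent one, and let $\mathcal F_{t+1}$ be the set of heavy $\tau$ that produce it. This set has density at least $\delta_{t+1}$, and (i) holds for $t+1$. Applying (1) to the $B$ edges entering $L_{t+1}$ gives (ii). This proves the claim.

At $t=H-1$, choose any heavy $\tau$ and put $P=P_\tau$. Call a marking *good* if it extends $\tau$ and marks no edge entering a node of $L_1,\dots,L_{H-1}$. Under $P$, the marking is good with probability at least $1-(H-1)\eta$.

**The decoder's risk.** Beam search under $P$ outputs some $(z,x)$ whose parent is in $L_{H-1}$. All proper ancestors of $z$ lie in the lists. By (ii) and (1), the whole path to $z$ is unmarked with probability at least $1-H\eta$. In that event,
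$$d\big((z,x),y_\omega\big)\ge F_\omega(z)-x_z=2H-1.$$
So the risk is at least $(2H-1)(1-H\eta)$, however the last action is chosen.

**The Bayes risk.** The set $U_H$ contains the root and is closed under taking parents. The path to any leaf $z'\in Z$ therefore has three parts:

1. edges entering nodes of $U_H$, which are unmarked in every good marking;
2. one edge leaving $U_H$;
3. edges starting outside $U_H$, whose marks are fixed by $\tau$.

Thus $F_\omega(z')$ varies by at most $2$ over good markings. Choose $c_{z'}\in\{0,\dots,2H-1\}$ within $1$ of all these values.

Since $A_1>B$, some child of the root is outside $L_1$, and its whole subtree is outside $U_H$. Follow the marks of $\tau$ from this child to a leaf $z^\dagger$. Every good $\omega$ has $F_\omega(z^\dagger)\le1$, so we may take $c_{z^\dagger}=0$. Then $(z^\dagger,c)$ belongs to $Y$ and is within distance $1$ of $y_\omega$ for every good $\omega$. Hence $\mu^\circ\le1+2H^2\eta$, and
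$$\kappa_B(Q)\ge\frac{(2H-1)(1-H\eta)}{1+2H^2\eta}.$$
Taking $\eta$ small proves the lower bound. Theorem 3.2 gives the equality. ∎

**Removing ties.** Let $B=1$ and suppose that no two siblings have the same function $Q(v;\cdot)$. The laws that can occur above lie in a finite set, since they are uniform mixtures of bounded size, iterated at most $H$ times, of point masses. Choose a law $w$ on $Y$ outside finitely many hyperplanes, so that $(1-\eta)P'+\eta w$ has no ties between siblings for any $P'$ in this set. Repeat the proof, giving the decoder $(1-\eta)P'+\eta w$ in place of each $P'$. This map is affine, so Lemma B.1 still applies. All risks change by $O(H\eta)$.

## C Proof of Proposition 4.2

**The task.** Identify the leaves with $Y=\mathbb Z_A^H$. Let $M=A^H$, and let $u$ be the uniform law. All norms are taken with respect to $u$. Put
$$m=AH+1,\qquad \epsilon=\frac1{3H},\qquad \lambda=\frac{\epsilon^{3/2}}{\sqrt2\,m},\qquad k=\lceil4\lambda^{-2}\ln(4M)\rceil .$$

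As in Alon & Roichman (1994), draw $g_1,\dots,g_k$ independently from $u$. Apply Hoeffding's inequality to the real and imaginary parts of each nontrivial character. The probability that some such character has an average of modulus above $\lambda$ is at most $4(M-1)e^{-k\lambda^2/4}<1$. Fix a draw for which none does. Then the operator $Kf(c)=\frac1k\sum_if(c+g_i)$ satisfies
$$\|Kf-\mathbb E_uf\|_2\le\lambda\|f\|_2 .$$

Let $D$ be the largest integer with $(2k+1)^{D-1}\le M/4$. Then
$$\frac{\ln(M/4)}{\ln(2k+1)}<D\le H,\qquad \ln(2k+1)=O(\ln(AH)).$$
If $D\le4$, the proposition follows from $\kappa_1\ge1$. Otherwise let $d$ be the word metric of $\{\pm g_i\}$, truncated at $D$. It suffices to show that $\kappa_1(Q)\ge(D-2)/2$ for every $Q$.

**Choosing a center.** Let $z$ be the greedy output under $u$. Let $V$ be spanned by the constant function and the functions $Q(v;\cdot)$ compared on the way to $z$. Then $\dim V\le m$. Any law with the same expectations as $u$ on $V$ also produces $z$.

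By Auerbach's lemma, $V$ has a basis $(f_i)$ with $\|f_i\|_1=1$ in which every $f\in V$ has coefficients bounded by $\|f\|_1$. Put $G=\{\sum_i|f_i|\le m/\epsilon\}$. Markov's inequality gives $u(G)\ge1-\epsilon$. For nonnegative $f\in V$ we have $f\le(m/\epsilon)\,\mathbb E_uf$ on $G$, so
$$\|f\mathbf 1_G\|_2\le\sqrt{m/\epsilon}\ \mathbb E_uf. \tag{2}$$

Let $(e_i)$ be an orthonormal basis of $W=\{f\mathbf 1_G:f\in V\}$. The sum $\sum_i(Ke_i(c)-\mathbb E_ue_i)^2$ has mean at most $m\lambda^2$ over $c\sim u$. It is therefore at most $2m\lambda^2$ for at least half of all $c$. At most a quarter of all $c$ have $d(c,z)<D$. Fix $c$ with $d(c,z)=D$ and with this sum at most $2m\lambda^2$. By Cauchy–Schwarz,
$$|Kw(c)-\mathbb E_uw|\le\sqrt{2m}\,\lambda\|w\|_2\qquad(w\in W). \tag{3}$$

**Matching the expectations.** Define a measure $\nu$ on $Y$ by $\nu(f)=K(f\mathbf 1_G)(c)/(1+\epsilon)$. It is supported within distance $1$ of $c$. By (3), its mass is at least $(1-2\epsilon)/(1+\epsilon)\ge1-1/H$.

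By (2) and (3), $\nu(f)\le\mathbb E_uf$ for every nonnegative $f\in V$. Farkas' lemma now gives a nonnegative measure $\nu'$ on $Y$ with $\nu'(f)=\mathbb E_uf-\nu(f)$ for all $f\in V$.

Since $V$ contains the constants, $P=\nu+\nu'$ is a probability law. Its greedy output is $z$. Finally, $\mu^\circ\le\mu(c)\le1+D/H\le2$, while $\mu(z)\ge D-\mu(c)\ge D-2$. ∎

## D Proof of Proposition 4.3

For the upper bound, take $Q(v;y)=Q^{\rm tf}(v;y)/E_v$ with independent standard exponential variables $E_v$. The greedy policy chooses each child with probability proportional to its prefix probability. Its output $y'$ is thus an independent draw from $P$. For a Bayes output $z^\circ$,
$$\mathbb E\,d(y',y)\le\mathbb E\,d(y',z^\circ)+\mathbb E\,d(z^\circ,y)=2\mu^\circ .$$

For the lower bound, give the root two children. Put $k$ outputs at mutual distance $2$ below the first. Below the second, put one output at distance $1$ from each of them.

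An oracle with finite ratio must decode all $k$ point masses correctly for almost every seed, since their Bayes risk is zero. By Lemma B.1, it then chooses the first child under their uniform mixture. Its risk is $2(1-1/k)$, while $\mu^\circ\le1$. Let $k\to\infty$. ∎

## E Proof of Theorem 5.1

Call an arc $h\to w$ *live* in either of two cases:

- it has been built;
- $w$ has no head, one endpoint is in the buffer, and the other is in the buffer or on the stack.

We use the arc-decomposition theorem of Goldberg & Nivre (2013): in the arc-eager system, for every projective tree $y$, $Q^*(v;y)$ equals the number of arcs of $y$ that are not live at $v$.

An action *kills* an arc if the arc is live before it and not after. At a given state, let $c(a;y)$ count the arcs of $y$ killed by $a$, and let $\bar c(a)$ be its mean. The policy $\pi_{Q^*}$ minimizes $\bar c$. We need three facts.

- **(a)** For each $y$, some legal action has cost zero. This follows from the definition of $Q^*$.
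- **(b)** Each action kills only arcs incident to one word: $s$ for POP, and $b$ for the two pushes SHIFT and RIGHT. So $c(a;y)\le\Delta+1$.
- **(c)** The arcs killed by the two pushes differ only in arcs entering $b$. A tree has one such arc, so their costs differ by at most $1$.

At each state either one action is legal or all three are. By (a), a forced action kills no arc of positive probability.

**Lemma E.1.** *If a deterministic policy never kills an arc of probability above $1-1/C$, its risk is at most $C\mu^\circ$.*

*Proof.* Every arc of a tree is live initially, and at the end only built arcs are live. Let $p_w$ be the largest probability of an arc entering $w$. Every output errs on $w$ with probability at least $1-p_w$. If $p_w>1-1/C$, the policy builds that arc and errs with probability $1-p_w$. Otherwise it errs with probability at most $1\le C(1-p_w)$. Sum over $w$. ∎

**Part 1.** Suppose that all three actions are legal and that $\pi_{Q^*}$ kills an arc $e$ of probability $1-q$. Then every action has $\bar c\ge1-q$. There are three cases.

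- *The action is POP.* When $e\in y$, one push costs $0$ by (a), and the other costs at most $1$ by (c). With (b),
$$2(1-q)\le\bar c(\text{SHIFT})+\bar c(\text{RIGHT})\le(1-q)+2q(\Delta+1).$$
So $q\ge1/(2\Delta+3)$.
- *The action is a push, and both pushes kill $e$.* When $e\in y$, POP costs $0$. Hence $1-q\le\bar c(\text{POP})\le q(\Delta+1)$, and $q\ge1/(\Delta+2)$.
- *The action is a push, and the other push keeps $e$.* By (c), $e$ enters $b$. The chosen push costs exactly $1$ more than the other when $e\in y$, and at most $1$ less otherwise. Its optimality gives $q\ge1/2$.

Lemma E.1 applies with $C=2\Delta+3$.

**Part 4.** By (a), the three values of $Q^{01}$ sum to at most $2$ for each $y$. The chosen action therefore has positive cost with probability at most $2/3$, so it kills no arc of probability above $2/3$. Apply Lemma E.1 with $C=3$.

**Parts 2 and 3.** Let both trees contain $\text{ROOT}\to1$ and $1\to2$. Words $3,\dots,n$ all have head $1$ in $y_0$, and all have head $2$ in $y_1$. Both trees are projective, and $\Delta=n-1$. For an integer $1\le k\le n-2$, put
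$$P(y_1)=p=\frac1{k+3/2},\qquad P(y_0)=1-p .$$
Since $p<1/2$, the Bayes output is $y_0$ and $\mu^\circ=p(n-2)$.

The policy $\pi_{Q^*}$ begins with SHIFT and RIGHT, the only actions of zero mean cost. With stack $[1,2]$ and word $j$ at the front of the buffer,
$$\bar c(\text{RIGHT})=1-p,\qquad \bar c(\text{SHIFT})=1,\qquad \bar c(\text{POP})=p(n-j+1).$$
Since $(1-p)/p=k+\tfrac12$, RIGHT is the unique minimizer while more than $k$ words remain. After each such RIGHT, popping $j$ costs $0$ and either push costs $1$, so the stack returns to $[1,2]$.

When $k$ words remain, POP is the unique minimizer. From then on a unique action has zero mean cost at each step, and these actions attach the last $k$ words to word $1$. Hence
$$\mu(\pi_{Q^*})=(1-p)(n-2-k)+pk .$$

For part 2, take $k=(n-2)/2$. The ratio is at least $(1-p)/(2p)=(n-1)/4$.

For part 3, take $k=\lfloor\sqrt n\rfloor$, so that $p\le1/\sqrt n$. The Bayes UAS is at least $1-p$. The expected number of correct heads under $\pi_{Q^*}$ is at most $2+np+k\le2+2\sqrt n$. ∎
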